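\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}
\title{The Memory Needed for One-Pass Testing of Serial Independence at Exponentially Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-pass tests of the hypothesis that a sample $x_1\ldots x_t$ over a finite alphabet $A$ comes from a Markov source of order at most $m$, against stationary ergodic alternatives. The compression test of Ryabko and Astola can keep its Type I error below $2^{-\beta t}$ and still detect every source whose entropy gap $h_m-h_\infty$ exceeds $\beta$. We prove that, for $0<\beta<\log|A|$, any test that does this needs $t^{1-o(1)}$ memory states, and that $t^{1+o(1)}$ states are enough. The lower bound allows randomization and a free clock. It is forced by a single mixing source, which may be known to the tester and whose gap is almost maximal. In contrast, any number of states growing faster than $\log t$ is enough when the alternative is a function of a finite Markov chain. When the level is fixed, three states (with a clock and randomization) are necessary and sufficient against all stationary ergodic alternatives.
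\end{abstract}

\section{Introduction}

Testing a time series for serial independence, or for the Markov property of a given order, is a basic problem of nonparametric statistics. Let a stationary ergodic source $p$ generate letters from a finite alphabet $A$. The hypothesis $H_0$ says that $p$ is Markov of order at most $m$, so $m=0$ means independence. The alternative $H_1$ contains all other stationary ergodic sources.

Ryabko and Astola \cite{RA} compare the empirical entropy of the sample $x_1\ldots x_t$ with its length after universal compression. Their test has Type I error at most $\alpha$, and its Type II error tends to $0$ throughout $H_1$. Their proof gives more. One may take $\alpha=2^{-\beta t}$, and the test still detects every source whose entropy gap $\Delta(p)=h_m(p)-h_\infty(p)$ exceeds $\beta$. This exponent cannot be improved.

A universal code builds an ever larger model of the data. We ask how far the storage can be reduced if the sample is read once and the statistical performance is to be kept. The answer, to first order, is $\log t$ bits: $t^{1+o(1)}$ states suffice and $t^{1-\delta}$ states do not, for any $\delta>0$. The lower bound is our main result.

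For example, there is a binary stationary mixing source in which each letter repeats the previous one with probability at least $0.99$. Counting the repetitions takes $O(t)$ states and rejects independence at an exponentially small level. Yet every test with $t^{0.99}$ states and an exponentially small level has power tending to $0$ against this source, even if it was designed for it.

Informally, the reason is as follows. Attach to each state of the test the logarithm of the probability that uniform noise, fed in from now on, leads to rejection. This number must climb from $-\beta t$ or below to $0$. It climbs at bounded speed, and it can hardly climb at all while the input really is noise. So the test has to count the letters that are not noise, without overcounting. We insert a small amount of noise where a random multiplicative cascade is unusually small. A counter that climbs far enough must then follow the cascade closely, at almost all scales, around some moment. Its value at that moment reveals almost $\log t$ random bits of the cascade.

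Compression tests of Markov order with exponential error bounds go back to Merhav, Gutman and Ziv \cite{MGZ}; see \cite{Ry19} for the corresponding exponent in randomness testing. Testing with finite memory was developed by Cover and Hellman \cite{C,HC}. The theory, surveyed in \cite{BOS}, deals mainly with independent observations. There, three states with a clock are necessary and sufficient to distinguish two coins with vanishing error \cite{C,Ko}.

The closest lower bounds that we know concern approximate counting with a clock. Ajtai et al.\ \cite{Aj} proved that deterministic counting within a constant factor needs polynomially many states, and Wang \cite{W} obtained a linear bound even for a linear additive error. These are worst-case bounds, in which the bad input depends on the program and on its clock. A stationary source cannot be synchronized with the clock, so we need one random input that defeats all programs. Random inputs are used in \cite{BGW} for the much finer task of computing the majority of fair bits, and multiscale random inputs are used in \cite{AHNY} for randomized counters. Our proof borrows three general ideas: the cascades of Mandelbrot \cite{Ma}, the density increment argument \cite{Ro}, and the modification of a source on rare stretches of many lengths, as in \cite{Sh}.

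Section II contains definitions and known facts. Section III states the bounds, and Section IV lists what remains open. The proofs are collected in the Appendix.

\section{Definitions and Preliminaries}

Let $2\le|A|<\infty$, $m\ge0$ and $\log=\log_2$. We write $M_\infty(A)$ for the set of stationary ergodic sources and $M_m(A)$ for its subset of Markov sources of order at most $m$. The source $p_0$ of independent uniform letters belongs to every $M_m(A)$.

\medskip
\textbf{2.1 Entropy and universal coding.}

Let $h_m(p)$ be the conditional entropy of a letter given the preceding $m$ letters, and let $h_\infty(p)=\lim_m h_m(p)$. The gap $\Delta(p)=h_m(p)-h_\infty(p)$ is positive exactly when $p\notin M_m(A)$. For a word $w$ of length $b>m$, let $\nu(va)$ be the number of occurrences of $va$ in $w$, and let $\bar\nu(v)=\sum_a\nu(va)$. The empirical entropy $h_m^*(w)$ is defined by
\[
(b-m)h^*_m(w)=-\sum_{v\in A^m}\sum_{a\in A}\nu(va)\log\frac{\nu(va)}{\bar\nu(v)} .
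\]
Empirical transition frequencies maximize the likelihood. Hence every $\tau\in M_m(A)$ satisfies
\begin{equation}\label{ml}
\tau(w\mid\text{preceding letters})\le 2^{-(b-m)h^*_m(w)} .
\end{equation}

Fix a universal measure $\sigma$, that is, one with $-b^{-1}\log\sigma(x_1\ldots x_b)\to h_\infty(p)$ almost surely for every $p\in M_\infty(A)$; see \cite{Ry84,RA}. After averaging it with $p_0$ we may assume that $\sigma(w)\ge|A|^{-b}/2$. The statistic of \cite{RA} is
\[
D(w)=(b-m)h^*_m(w)+\log\sigma(w).
\]
It satisfies $|D(w)|\le b\log|A|+1$ and, for every $p\in M_\infty(A)$,
\begin{equation}\label{lim}
b^{-1}D(x_1\ldots x_b)\to\Delta(p)\quad\text{almost surely and in }L^1 .
\end{equation}
By (\ref{ml}) and (\ref{lim}), rejecting when $D(x_1\ldots x_t)>\beta t$ gives Type I error at most $2^{-\beta t}$, and power tending to $1$ if $\Delta(p)>\beta$. If $\Delta(p)<\beta$, every test of this level has power tending to $0$. Indeed, the likelihood ratio of $p$ to its Markov approximation of order $m$ is almost surely $2^{t\Delta(p)+o(t)}$.

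\medskip
\textbf{2.2 Tests with finite memory.}

A \emph{test with $S$ states} for samples of size $t$ has a set of at most $S$ states, an initial state $z_0$ and a set of rejecting states. On reading $x_s$ it draws $z_s$ from a distribution $T_s(\cdot\mid z_{s-1},x_s)$, using fresh randomness. It rejects $H_0$ if $z_t$ is a rejecting state. All these objects may depend on $t$.

Thus the test has a free clock, and neither its computations nor its transition table are charged. It is \emph{deterministic} if all $T_s(\cdot\mid z,a)$ are point masses, and \emph{time-invariant} if $T_s$ does not depend on $s$.

\medskip
\textbf{2.3 Cascades and counters.}

Let $K\ge4$ be even, $0<\lambda\le1/(2K)$ and $L=K^n$. Divide $\{1,\ldots,L\}$ repeatedly into $K$ equal intervals. This gives a tree of depth $n$, whose leaves are single points. Give each internal node $I$ an independent variable $\xi_I$, uniform on $[-1,1]$. Put $\theta(\text{root})=L$ and, for a child $J$ of $I$,
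\[
\theta(J)=\theta(I)\,\frac{1\pm\lambda\xi_I}{K},
\]
with the plus sign for the first $K/2$ children and the minus sign for the others. Then $\theta$ is a random measure. The \emph{marks} are
\[
B_i=1\ \text{ if }\ \theta(\{i\})<e^{-\lambda^2n},\qquad B_i=0\ \text{ otherwise}.
\]

An \emph{$S$-valued counter} is a sequence of random variables $g_0=0,g_1,\ldots,g_L$ in $[-\infty,\infty)$ such that:
\begin{itemize}
\item[(a)] $g_i$ is a function of $B_1,\ldots,B_i$ and of a random element $\omega$ independent of the cascade;
\item[(b)] the finite values of $g_i$ lie in a nonrandom set $V_i$ with $|V_i|\le S$;
\item[(c)] $g_i\le g_{i-1}+1-B_i$.
\end{itemize}

\section{The Bounds}

The main result says that every source is close to one that defeats all tests with few states and a very small level.

\medskip
\textbf{Theorem 1.} \emph{Let $y_1y_2\ldots$ be generated by $\mu\in M_\infty(A)$, and let $\varepsilon>0$. There is a process $x_1x_2\ldots$ with law $p\in M_\infty(A)$ and with $\PP(x_s\ne y_s)\le\varepsilon$ that has the following property. For every $\delta\in(0,1)$ there are $c>0$, depending only on $\delta$, and $t_0$ such that, for all $t\ge t_0$, every test with at most $t^{1-\delta}$ states satisfies}
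\[
p_0(\text{reject})\le2^{-t^{1-c}}\quad\Longrightarrow\quad p(\text{reject})\le t^{-c}.
\]
\emph{If $\mu$ is mixing (in the sense of ergodic theory), then so is $p$.}

\medskip
The source does not depend on the test, on $t$ or on $\delta$. The level is constrained only at $p_0$, so the theorem also applies to tests of randomness.

Here is the example promised in the introduction. Let $y_s$ copy $y_{s-m-1}$ with probability $1-\varepsilon$ and be a fresh uniform letter otherwise. This source is mixing, and any $m+1$ consecutive letters are independent and uniform. The proof obtains $x$ by replacing letters with independent uniform ones, at places independent of $y$. Hence $h_m(p)=\log|A|$. On the other hand, $\PP(x_s\ne x_{s-m-1})\le3\varepsilon$, so $h_\infty(p)\to0$ as $\varepsilon\to0$ by Fano's inequality. Thus $\Delta(p)$ can be arbitrarily close to its largest possible value $\log|A|$.

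The next theorem gives the matching upper bound. It also shows that hidden Markov alternatives need exponentially fewer states.

\medskip
\textbf{Theorem 2.} \emph{Let $\beta>0$. In each of the following cases there are, for all large $t$, deterministic time-invariant tests with at most $S(t)$ states and Type I error at most $2^{-\beta t}$, whose Type II error tends to $0$ for all the indicated sources.}

\emph{i) $S(t)/t\to\infty$, and $p$ is any stationary ergodic source with $\Delta(p)>\beta$.}

\emph{ii) $S(t)/\log t\to\infty$, and $p$ is any function of a stationary irreducible finite Markov chain with $\Delta(p)>\beta$.}

\medskip
Since $\beta t\ge t^{1-c}$ for large $t$, Theorem 1, the example and Theorem 2 i) give the following statement.

\medskip
\textbf{Corollary.} \emph{Let $0<\beta<\log|A|$. Consider tests with Type I error at most $2^{-\beta t}$ whose Type II error tends to $0$ for every $p\in M_\infty(A)$ with $\Delta(p)>\beta$. They need $(1-o(1))\log t$ bits of memory, and $(1+o(1))\log t$ bits suffice.}

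\medskip
If the level is fixed, as in the theorem stated in \cite{RA}, almost no memory is needed. The following extends the three-state phenomenon of \cite{C,Ko} to our composite hypotheses.

\medskip
\textbf{Theorem 3.} \emph{Let $\alpha\in(0,1)$. There are randomized time-varying tests with three states and Type I error at most $\alpha$ whose Type II error tends to $0$ for every $p\in M_\infty(A)\setminus M_m(A)$. There are no such tests with two states.}

\medskip
Theorem 1 rests on a property of the cascade: the marks are rare, but a counter with few values misses almost all the unmarked places.

\medskip
\textbf{Lemma.} \emph{For every $\delta\in(0,1)$ one can choose $K$, $\lambda$ and $n_0$ so that, for all $n\ge n_0$:}

\emph{i) $\PP(B_i=1)\le e^{-\lambda^2n/11}$ for every $i$;}

\emph{ii) every $S$-valued counter satisfies $\PP\big(g_L\ge e^{-\lambda^2n}L\big)\le S\,L^{\delta-1}$.}

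\medskip
\textbf{Comment.} Suppose that a deterministic program with $S$ states and a clock accepts only binary words of length $L$ with at least $L/2$ zeros. Let $g_i$ be the least number of zeros in a prefix of length $i$ that leads to its current state. This is an $S$-valued counter. So, for large $n$, the program accepts $B_1\ldots B_L$ with probability at most $SL^{\delta-1}$, although this word typically consists almost entirely of zeros. Up to the factor $L^\delta$, the linear bound of \cite{W} for binary counting therefore persists for programs that never accept wrongly and need only succeed on one fixed input distribution.

\section{Conclusion}

For a test with a clock and randomization, consistency against all stationary ergodic sources costs three states. The error exponent of the universal-code test costs $t^{1+o(1)}$ states. With $t^{1-\delta}$ states no positive exponent can be guaranteed, even for a known source with an almost maximal entropy gap.

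We have not determined the factor $t^{o(1)}$. Also, the constant $c(\delta)$ given by our proof is very small. It would be interesting to find the smallest level at which tests with $t^a$ states, $0<a<1$, can be consistent against all stationary ergodic alternatives.

\section{Appendix}

We shall use the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

\medskip
\textit{Proof of the Lemma.} For fixed $i$, the variable $\ln\theta(\{i\})$ is a sum of $n$ independent copies of $\ln(1+\lambda\xi)$. Each has mean at least $-\lambda^2/3$ and lies in an interval of length at most $3\lambda$. Hoeffding's inequality gives $\PP(B_i=1)\le\exp(-8\lambda^2n/81)$, which proves i).

For ii), put
\[
\kappa=\lambda/K,\qquad\eta=\lambda/K^2,\qquad\gamma=12K^2\lambda,\qquad q=1+\lceil\log(1/\lambda)\rceil ,
\]
and define $G_i=e^{-\lambda^2n}\max_{0\le k\le i}g_k$. By (c) and the definition of the marks,
\[
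0\le G_i-G_{i-1}\le e^{-\lambda^2n}(1-B_i)\le\theta(\{i\}).
\]
If $G_i>G_{i-1}$, then $G_i$ belongs to $V_i'=e^{-\lambda^2n}V_i$. Let $G(\cdot)$ be the measure with masses $G_i-G_{i-1}$, and let
\[
r(I)=G(I)/\theta(I)\in[0,1].
\]
On the event $\mathcal E=\{g_L\ge e^{-\lambda^2n}L\}$ we have $r(\text{root})\ge e^{-2\lambda^2n}$.

\smallskip
\emph{Step 1: choosing a branch.} Call an internal node $I$ with $r(I)>0$ \emph{smooth} if $r(J)\le(1+\eta)r(I)$ for all its children $J$, and \emph{rough} otherwise. Let $I$ be smooth and let $U$ be a union of its children. Applying the definition to $U$ and to $I\setminus U$ gives
\begin{equation}\label{sm}
\left|\frac{G(U)}{G(I)}-\frac{\theta(U)}{\theta(I)}\right|\le\eta .
\end{equation}
Every child has $\theta(J)/\theta(I)\ge1/(2K)$. Therefore
\begin{equation}\label{ch}
|r(J)/r(I)-1|\le2K\eta=2\kappa .
\end{equation}

Fix an outcome in $\mathcal E$ and descend from the root $I_0$ to a leaf $I_n$ as follows. At a rough node go to the leftmost child with the largest $r$. At a smooth node $I$ choose the child $J$ with probability $\theta(J)/\theta(I)\le2/K$, using new randomness. The value of $r$ stays positive. Let $R\subset\{0,\ldots,n-1\}$ be the set of $j$ for which $I_j$ is rough.

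A rough step increases $\ln r$ by at least $\eta/2$. At a smooth step the variable $r(I_{j+1})/r(I_j)-1$ has mean zero. By (\ref{ch}), the mean increase of $\ln r$ is then at least $-4\kappa^2\ge-\lambda^2$. Since $r(I_n)\le1$, averaging over the descent gives
\[
0\ge-2\lambda^2n+\tfrac{\eta}{2}\,\EE|R|-\lambda^2n .
\]
So $\EE|R|\le\gamma n/2$, and $|R|\le\gamma n$ with probability at least $1/2$.

\smallskip
\emph{Step 2: recording the densities.} For $0\le j<n$ put
\[
\rho_j=\big\lfloor\kappa^{-1}\ln(1/r(I_j))\big\rfloor\ge0 .
\]
We have $\rho_0\le2\lambda Kn\le n$. Also $\rho_{j+1}\le\rho_j+4$, by (\ref{ch}) at smooth steps and trivially at rough ones. The $n$ nonnegative integers $n-\rho_0$ and $\rho_{j-1}+4-\rho_j$, $1\le j<n$, determine the sequence $\rho$, and their sum is at most $5n$. Hence $\rho$ lies in a nonrandom set of at most $\binom{6n}{n}\le2^{6n}$ sequences.

\smallskip
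\emph{Step 3: the final value constrains the cascade.} Write $I_n=\{i\}$ and $y=G_i$. Since $r(I_n)>0$, we have $y\in V_i'$. Let $I_j=\{a_j+1,\ldots,a_j+K^{n-j}\}$, and let $I_{j+1}$ be its $d_j$-th child. Put
\[
u_j=\frac{i-a_j}{K^{n-j}},\qquad\varphi_j=\frac{y-G_{a_j}}{G(I_j)},\qquad e_j=\varphi_j-u_j .
\]
Both $u_j$ and $\varphi_j$ lie in $[0,1]$, so $|e_j|\le1$. Moreover, $u_j=(d_j-1+u_{j+1})/K$.

Let $\psi(u)=\min(u,1-u)$ and $F_j(u)=u+\lambda\xi_{I_j}\psi(u)$. If $U_d$ is the union of the first $d$ children of $I_j$, then $\theta(U_d)/\theta(I_j)=F_j(d/K)$. The function $F_j$ is $2$-Lipschitz, and it is linear between consecutive points $d/K$ because $K$ is even. We also have
\[
y-G_{a_j}=(1-\varphi_{j+1})\,G(U_{d_j-1})+\varphi_{j+1}\,G(U_{d_j}).
\]
For $j\notin R$, inequality (\ref{sm}) therefore shows that $\varphi_j$ is within $\eta$ of $F_j((d_j-1+\varphi_{j+1})/K)$. It follows that
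\begin{equation}\label{rec}
|\varphi_j-F_j(u_j)|\le\eta+\frac{2|e_{j+1}|}{K},\qquad\text{and so}\qquad|e_j|\le\lambda+\frac{|e_{j+1}|}{2}.
\end{equation}

Call $j$ \emph{good} if $j+q\le n$ and none of $j,\ldots,j+q-1$ is in $R$. At most $q(|R|+1)$ of the indices $0,\ldots,n-1$ are not good. For a good $j$, apply the second inequality of (\ref{rec}) at $j+1,\ldots,j+q-1$. This gives $|e_{j+1}|\le2\lambda+2^{1-q}\le3\lambda$. The first inequality then gives $|\varphi_j-F_j(u_j)|\le7\kappa$.

Next, $e^{-\kappa}\le r(I_j)e^{\kappa\rho_j}\le1$. So replacing $G(I_j)$ by $e^{-\kappa\rho_j}\theta(I_j)$ changes $\varphi_j$ by at most $\kappa$. Thus, for every good $j$,
\begin{equation}\label{key}
\left|\frac{(y-G_{a_j})\,e^{\kappa\rho_j}}{\theta(I_j)}-u_j-\lambda\psi(u_j)\,\xi_{I_j}\right|\le8\kappa .
\end{equation}

\smallskip
\emph{Step 4: a union bound.} Now fix a nonrandom tuple $(i,R,\rho,y)$ and consider (\ref{key}) as an event under the original, unconditioned law. The nodes $I_j$, the numbers $a_j,u_j,d_j$ and the set of good indices are then nonrandom. Let $\mathcal F_j$ be generated by $\omega$ and by all the $\xi_I$ except $\xi_{I_j},\ldots,\xi_{I_{n-1}}$. These $\sigma$-fields increase with $j$.

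The mass $\theta(I_j)$ is $\mathcal F_j$-measurable. So is $G_{a_j}$, by (a), because none of $I_j,\ldots,I_{n-1}$ meets $\{1,\ldots,a_j\}$. The variable $\xi_{I_j}$ is independent of $\mathcal F_j$, and the event (\ref{key}) belongs to $\mathcal F_{j+1}$. Given $\mathcal F_j$, this event confines $\xi_{I_j}$ to an interval of length $16/(K\psi(u_j))$. Since $K\psi(u_j)\ge\min(d_j-1,K-d_j)$, its conditional probability is at most $\pi(d_j)$, where
\[
\pi(d)=\min\Big\{1,\frac{8}{\min(d-1,K-d)}\Big\},\qquad\pi(1)=\pi(K)=1 .
\]
Hence (\ref{key}) holds for all good $j$ with probability at most $\prod_{j\text{ good}}\pi(d_j)$.

We have $\sum_{d=1}^K\pi(d)\le18+16\ln K\le32\ln K$. Summing over $i$ means summing over all $d_0,\ldots,d_{n-1}$. So, for $|R|\le\gamma n$,
\[
\sum_{i=1}^L\ \prod_{j\text{ good}}\pi(d_j)\le(32\ln K)^n\,K^{q(\gamma n+1)} .
\]
Given the cascade and $\omega$, the descent produces a specified pair $(i,R)$ with probability at most $(2/K)^{n-|R|}\le2^nK^{(\gamma-1)n}$. There are at most $2^n$ sets $R$, at most $2^{6n}$ sequences $\rho$, and at most $S$ values of $y$ for each $i$. Together with Step 1 this yields
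\[
\tfrac12\,\PP(\mathcal E)\le S\,K^q\,(2^{13}\ln K)^n\,K^{((q+1)\gamma-1)n}.
\]

First choose $K$ so that $2^{13}\ln K\le K^{\delta/3}$. Then choose $\lambda$ so that $(q+1)\gamma\le\delta/3$, which is possible because $\lambda\log(1/\lambda)\to0$. Finally choose $n_0$ so that $2K^q\le K^{\delta n_0/3}$. We obtain $\PP(\mathcal E)\le SK^{(\delta-1)n}$, and the Lemma is proved.

\medskip
\textit{Proof of Theorem 1.}

\emph{The source.} For each integer $k\ge10$ take the constants $K_k,\lambda_k$ that the Lemma provides for the exponent $1/k$. Choose $n_k$ so large that the Lemma applies to all $n\ge n_k$ and
\[
\sum_{n\ge n_k}e^{-\lambda_k^2n/11}\le\varepsilon2^{-k}.
\]

For each pair $(k,n)$ with $n\ge n_k$ put $L=K_k^n$, $\ell=\lceil L^{1/k}\rceil$ and $N=L\ell$. A \emph{frame} is the binary word of length $N$ made of $L$ \emph{blocks}, where block $i$ consists of $\ell$ copies of $B_i$. A \emph{cycle} is a frame followed, with probability $1/2$ and independently, by one extra $0$. Let $M^{k,n}$ be the stationary version of a concatenation of independent cycles.

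This process is a function of a finite Markov chain, whose state is the current cycle and the position in it. The chain is irreducible, and it is aperiodic because the cycle lengths are $N$ and $N+1$. So $M^{k,n}$ is mixing. Given the cycle boundaries, the frames come from independent cascades. In particular, $\PP(M_s^{k,n}=1)\le e^{-\lambda_k^2n/11}$.

Take all these processes, the process $y$, and a noise process $\zeta$ with law $p_0$ to be independent. Put
\[
x_s=\zeta_s\ \text{ if }M_s^{k,n}=1\text{ for some }(k,n),\qquad x_s=y_s\ \text{ otherwise}.
\]
Then $\PP(x_s\ne y_s)\le\varepsilon$. A countable product of mixing processes is mixing, as one checks on cylinders. The product of a mixing process and an ergodic one is ergodic \cite{Wa}. Hence $x$ is stationary and ergodic, and it is mixing if $y$ is.

\smallskip
\emph{The scale.} Given $\delta$, fix $k=\lceil10/\delta\rceil$ and write $K,\lambda$ for $K_k,\lambda_k$. Let $n$ be the largest integer with $K^n\le t^{1-2/k}$. For large $t$ we have $n\ge n_k$ and
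\begin{equation}\label{sc}
t^{1-2/k}/K\le L\le t^{1-2/k},\qquad N\le2t^{1-1/k}.
\end{equation}
Condition on $y$, on all mark processes other than $M^{k,n}$, and on the cycle boundaries of $M^{k,n}$. The bounds below are uniform in these data.

Divide $\{1,\ldots,t\}$ into \emph{pieces}: the blocks of the frames of $M^{k,n}$ that lie entirely inside it, and the maximal intervals that remain. There are at most $t/N$ complete frames. The remaining intervals have total length at most $2N+t/N$. The number of pieces is at most $\min(t,3t/\ell)$.

\smallskip
\emph{The potential.} Take a test with $S\le t^{1-\delta}$ states. Let $Q_s(z)$ be the probability that it rejects if it is in state $z$ at time $s$ and the remaining letters are drawn from $p_0$. Run the test on $x$ and put $v_s=\log Q_s(z_s)\in[-\infty,0]$. Then $v_0=\log p_0(\text{reject})$, and $v_t=0$ if the test rejects.

Consider a piece $\{a+1,\ldots,b\}$. Condition also on all of $M^{k,n}$, and on the noise and the states up to time $a$. If the piece is a block with mark $1$, its letters are independent and uniform, so the conditional mean of $Q_b(z_b)$ equals $Q_a(z_a)$. For any piece this mean is at most $|A|^{b-a}Q_a(z_a)$, because $Q_a(z_a)$ is the average of the corresponding means over all $|A|^{b-a}$ input words. By Markov's inequality, except with probability $t^{-2}$,
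\begin{equation}\label{inc}
v_b\le v_a+2\log t+
\begin{cases}
0&\text{for a block with mark }1,\\
(b-a)\log|A|&\text{for any other piece.}
\end{cases}
\end{equation}
So (\ref{inc}) holds for all pieces, except with probability at most $1/t$.

\smallskip
\emph{The counters.} Drop the additional conditioning just used. Consider a complete frame that starts at time $a+1$, and condition on a value of $z_a$ with $v_a>-\infty$. The cascade of this frame is independent of the conditioning. Put
\[
g_i=\frac{v_{a+i\ell}-v_a-2i\log t}{\ell\log|A|}
\]
if (\ref{inc}) holds for the first $i$ blocks of the frame, and $g_i=-\infty$ otherwise.

This is an $S$-valued counter. Property (a) holds with $\omega$ consisting of the noise and the random choices of the test inside the frame. Property (b) holds because $z_{a+i\ell}$ takes at most $S$ values. Property (c) is (\ref{inc}). By the Lemma and (\ref{sc}), the probability that $g_L\ge e^{-\lambda^2n}L$ in some such frame is at most
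\[
\frac tL\,S\,L^{1/k-1}\le K^2t^{-\delta+5/k}\le K^2t^{-\delta/2}.
\]

Suppose that neither exceptional event occurs and that the test rejects. Since $v_t=0$, inequality (\ref{inc}) shows that $v$ is finite at all endpoints of pieces. Adding the increments gives
\[
\log\frac1{p_0(\text{reject})}=v_t-v_0\le\Big(te^{-\lambda^2n}+2N+\frac tN\Big)\log|A|+\frac{6t\log t}{\ell}.
\]
Here $e^{-\lambda^2n}=L^{-\lambda^2/\ln K}$ and $\ell\ge L^{1/k}$. By (\ref{sc}), the right side is $O(t^{1-c'})$ for some $c'>0$ that depends only on $\delta$.

Take $c=\frac12\min(c',\delta/2)$. For large $t$ the last display contradicts $p_0(\text{reject})\le2^{-t^{1-c}}$. Such a test can therefore reject only on the exceptional events. Their probability is at most $1/t+K^2t^{-\delta/2}\le t^{-c}$ for large $t$. Theorem 1 is proved.

\medskip
\textit{Proof of Theorem 2.} Let $b=b(t)\to\infty$ with $b\le\log t$. Cut the sample into $J=\lfloor t/b\rfloor$ words $w_1,\ldots,w_J$ of length $b$, ignoring the rest, and put $W_i=\lfloor D(w_i)\rfloor$. Under $H_0$, inequality (\ref{ml}) gives $\EE(2^{W_i}\mid w_1,\ldots,w_{i-1})\le1$. Hence
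\begin{equation}\label{lev}
\PP(W_1+\cdots+W_J\ge\beta t)\le2^{-\beta t}.
\end{equation}

i) Reject when $\sum_iW_i\ge\beta t$. The test stores the unfinished word and the current sum. This takes $O(|A|^bt)$ states, which is at most $S(t)$ if $b$ grows slowly enough. By stationarity and (\ref{lim}),
\[
\EE\Big|\frac1{Jb}\sum_iW_i-\Delta(p)\Big|\le\EE\Big|\frac{W_1}b-\Delta(p)\Big|\to0 .
\]
So the power tends to $1$ when $\Delta(p)>\beta$.

ii) We use the cumulative sum device of Page \cite{Pa}. Put $f=\lceil\beta b\rceil+1$ and $\Lambda=\lceil3b\log t\rceil$, and let
\[
C_0=\Lambda,\qquad C_i=\min(\Lambda,\ C_{i-1}+W_i-f).
\]
Accept $H_0$ for good as soon as some $C_i$ is negative, and reject if this never happens. This takes at most $|A|^b(\Lambda+2)$ states, which is at most $S(t)$ if $b$ grows slowly enough. For large $t$, rejection implies $\sum_iW_i\ge Jf-\Lambda\ge\beta t$, so (\ref{lev}) bounds the Type I error.

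Now let $p$ be as in ii). Given the past of the underlying chain, the law of $w_i$ is at most a constant times its stationary law. The constant is the reciprocal of the least stationary probability of a state. By (\ref{lim}) and boundedness, the conditional mean of $2^{-(W_i-f)/b}$ tends to $2^{\beta-\Delta(p)}<1$, uniformly in the past. So for large $t$ any given run of consecutive words has $\sum(W_i-f)<-\Lambda$ with probability at most $2^{-\Lambda/b}\le t^{-3}$. Acceptance requires such a run, and there are at most $t^2$ runs. Theorem 2 is proved.

\medskip
\textit{Proof of Theorem 3.} For a word $w$ of length $b>m$ put $c(w)=\alpha2^{D(w)}/(b(b+1))$. By (\ref{ml}), $\sum_wc(w)\tau(w)\le\alpha$ for every $\tau\in M_m(A)$, where the sum runs over all these words. By (\ref{lim}), if $\Delta(p)>0$, then
\begin{equation}\label{div}
\sum_{w\in A^b}c(w)p(w)\to\infty\qquad(b\to\infty).
\end{equation}

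Number the pairs $(w,r)$ with $0\le r<|w|$ by $j=1,2,\ldots$. The \emph{slots} of pair $j$ are the intervals of length $|w|$ inside $(2^{-j}t,2^{1-j}t]$ that start at a time congruent to $r$ modulo $|w|$. Let $N_j$ be their number. All slots are disjoint.

The three states are ``idle'', ``comparing'' and the absorbing state ``reject''. At the start of a slot an idle test begins a trial with probability $\min\{1,c(w)/(|w|N_j)\}$. During a trial it compares the input with $w$; the clock tells it which letter to expect. It becomes idle at the first mismatch, and it rejects if the whole word matches. By the union bound, the Type I error is at most $\sum_wc(w)\tau(w)\le\alpha$.

Let $p\in M_\infty(A)$. For a fixed pair $(w,r)$, the fraction of its slots that contain $w$ converges almost surely to a limit $f_{w,r}$, by the ergodic theorem for the $|w|$-th power of the shift. Ergodicity of $p$ gives $|w|^{-1}\sum_rf_{w,r}=p(w)$. The decisions to begin trials are independent given the sample. Hence, for every $b>m$, the upper limit of the Type II error is at most $\exp\big(-\sum_{w\in A^b}c(w)p(w)\big)$. By (\ref{div}) it is $0$ when $p\notin M_m(A)$.

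Now consider a test with states $0$ and $1$, and fix $0<\varepsilon<1-\alpha$. Let $p$ be the stationary source in which $x_s$ copies $x_{s-m-1}$ with probability $\varepsilon/|A|$ and is a fresh uniform letter otherwise. It belongs to $H_1$, and all its conditional letter probabilities lie between $(1-\varepsilon)/|A|$ and $(1+\varepsilon)/|A|$.

Let $a_s$ and $b_s$ be the probabilities of state $1$ at time $s$ under $p_0$ and $p$. Let $f$ and $g$ be the conditional probabilities of the moves $0\to1$ and $1\to0$ at the next step under $p_0$, and let $f'$ and $g'$ be those under $p$. Put $\chi=|1-f-g|$. Then $|f'-f|\le\varepsilon\min(f,1-f)\le\varepsilon(1-\chi)$, and likewise $|g'-g|\le\varepsilon(1-\chi)$. From
\[
b_{s+1}-a_{s+1}=(1-f-g)(b_s-a_s)+(1-b_s)(f'-f)-b_s(g'-g)
\]
we get $|b_{s+1}-a_{s+1}|\le\chi|b_s-a_s|+\varepsilon(1-\chi)$. By induction $|b_t-a_t|\le\varepsilon$. So the power is at most $\alpha+\varepsilon<1$ for every $t$. Theorem 3 is proved.

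\begin{thebibliography}{99}

\bibitem{AHNY} Aden-Ali I., Han Y., Nelson J., Yu H., 2022. On the amortized complexity of approximate counting. arXiv:2211.03917.

\bibitem{Aj} Ajtai M., Braverman V., Jayram T.S., Silwal S., Sun A., Woodruff D.P., Zhou S., 2022. The white-box adversarial data stream model. arXiv:2204.09136.

\bibitem{BOS} Berg T., Ordentlich O., Shayevitz O., 2024. Statistical inference with limited memory: a survey. arXiv:2312.15225.

\bibitem{BGW} Braverman M., Garg S., Woodruff D.P., 2020. The coin problem with applications to data streams. Proc. 61st IEEE Symposium on Foundations of Computer Science.

\bibitem{C} Cover T.M., 1969. Hypothesis testing with finite statistics. Ann. Math. Statist., 40, 828--835.

\bibitem{HC} Hellman M.E., Cover T.M., 1970. Learning with finite memory. Ann. Math. Statist., 41, 765--782.

\bibitem{Ko} Koplowitz J., 1975. Necessary and sufficient memory size for $m$-hypothesis testing. IEEE Trans. Inform. Theory, 21, 44--46.

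\bibitem{Ma} Mandelbrot B.B., 1974. Intermittent turbulence in self-similar cascades: divergence of high moments and dimension of the carrier. J. Fluid Mech., 62, 331--358.

\bibitem{MGZ} Merhav N., Gutman M., Ziv J., 1989. On the estimation of the order of a Markov chain and universal data compression. IEEE Trans. Inform. Theory, 35, 1014--1019.

\bibitem{Pa} Page E.S., 1954. Continuous inspection schemes. Biometrika, 41, 100--115.

\bibitem{Ro} Roth K.F., 1953. On certain sets of integers. J. London Math. Soc., 28, 104--109.

\bibitem{Ry84} Ryabko B., 1984. Twice-universal coding. Problems of Information Transmission, 20(3), 173--177.

\bibitem{Ry19} Ryabko B., 2019. On asymptotically optimal tests for random number generators. arXiv:1912.06542.

\bibitem{RA} Ryabko B., Astola J., 2005. Universal codes as a basis for nonparametric testing of serial independence for time series. arXiv preprint, June 2005.

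\bibitem{Sh} Shields P.C., 1993. Universal redundancy rates do not exist. IEEE Trans. Inform. Theory, 39, 520--524.

\bibitem{Wa} Walters P., 1982. An Introduction to Ergodic Theory. Springer, New York.

\bibitem{W} Wang Y., 2024. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

\end{thebibliography}
\end{document}
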